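# Rate-optimal tests for the equality of covariance matrices in every Schatten norm under bounded kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract:** How small a difference between two covariance matrices can be detected from samples of sizes $m\ge n$? We answer this question for every dimension $p$, every spectrum and every Schatten $q$-norm, assuming that one-dimensional projections have bounded kurtosis and that $n$ exceeds a constant. The detection radius is an explicit function of the eigenvalues. Our upper and lower bounds agree up to constant factors in the radius and in $m$, with no logarithmic loss. For each $q$, one test attains the radius at all spectra, given a bound on the kurtosis. It uses random integration with indefinite weights learned from the data. When $m=n$ and $1\le q\le 2$, the worst-case sample size for detecting a small relative difference $\varepsilon$ is of order $\varepsilon^{-2}+p^{1-q/2}\varepsilon^{-q}$. In trace norm this is $\varepsilon^{-2}+\sqrt p/\varepsilon$, although $\varepsilon^{-2}$ suffices when one matrix is known.

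**Key words and phrases:** Covariance matrix, High-dimensional data, Local minimax rate, Random integration, Schatten norm.

## 1. Introduction

Two populations may differ in covariance through many small changes. In gene expression data, for example, such changes can lie beneath strong factors that both groups share. A test must then find them through the sampling noise of those factors, whose number and directions are unknown.

Let $\mathbf X_1,\dots,\mathbf X_m$ and $\mathbf Y_1,\dots,\mathbf Y_n$ be independent random samples in $\mathbb R^p$, with unknown means and covariance matrices $\Sigma_1,\Sigma_2$. Write $\Delta=\Sigma_1-\Sigma_2$. The hypotheses are
$$H_0:\Delta=0\qquad\text{vs}\qquad H_1:\Delta\neq0. \tag{1.1}$$

Li and Chen (2012) based a test on an unbiased estimator of $\operatorname{tr}\Delta^2$. Jiang et al. (2023) integrated squared differences of projected variances over Gaussian directions, which gives $(\operatorname{tr}\Delta)^2+2\operatorname{tr}\Delta^2$. The first term accumulates small disturbances that share a sign, but it gives no help when the signs cancel. The noise in the second term is of order $\operatorname{tr}\Sigma_1^2/n$, which a few large eigenvalues can dominate. Jiang et al. asked whether other weights would do better and whether their factor model could be weakened.

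Later work has treated elliptical populations (Dörnemann, 2025) and combined Frobenius statistics with leading eigenvalues (Lam et al., 2025). Ishii et al. (2019) studied strongly spiked models, and Kashlak et al. (2019) built tests from Schatten norms. Existing optimality results concern special structures: an identity null in Frobenius norm (Cai and Ma, 2013), sparse differences (Cai et al., 2013), and average power against dense random alternatives (Hansen et al., 2026).

The results closest in form to ours concern other objects. For two discrete distributions, Chan et al. (2014) found the worst-case sample size in $\ell_1$ distance, and Lam-Weil et al. (2022) found local rates up to logarithmic factors. O'Donnell and Wadhwa (2025) obtained nearly sharp local rates for testing against a known quantum state. These results do not yield rates for (1.1).

We determine the local minimax rate for (1.1). The result has three features.

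1. It covers every spectrum, dimension and Schatten norm, and unequal sample sizes. No structure is imposed on $\Sigma_2$.
2. It requires only bounded kurtosis, and the two distributions may differ under $H_0$.
3. The test removes up to a constant multiple of $m$ leading eigenvalues from the noise, with no eigengap and no consistent estimate of an eigenvector. The lower bound shows that the resulting rate cannot be improved.

Section 2 constructs the test and states the results. Section 3 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Methodology and main results

Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the singular values of $M$, and let $\|M\|_q$ be their $\ell_q$ norm. Thus $q=1,2,\infty$ give the trace, Frobenius and operator norms. We impose two conditions.

**E1.** For a known $K\ge4$ and every $u\in\mathbb R^p$,
$$E\{u^\top(\mathbf X-E\mathbf X)\}^4\le K(u^\top\Sigma_1u)^2,$$
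and the same holds for $\mathbf Y$ and $\Sigma_2$.

**E2.** The samples are labelled so that $m\ge n$, and $\Sigma:=\Sigma_1\ne0$.

The factor model of Li and Chen (2012) and Jiang et al. (2023) satisfies E1. Fix a level $\alpha\in(0,1/3)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(K,\alpha,q)$ and may change between occurrences.

Random integration with a general Gaussian weight gives
$$\int(\xi^\top\Delta\xi)^2\,d\mathcal N(0,W)(\xi)=\{\operatorname{tr}(W\Delta)\}^2+2\operatorname{tr}(W\Delta W\Delta). \tag{2.1}$$
The right side makes sense for every symmetric $W$. We use its first term with $W=I$, and its second term with learned weights that need not be positive.

First replace disjoint pairs of observations within each sample by their differences divided by $\sqrt2$. The resulting vectors $x_i$ and $y_i$ are centered, have the same covariance matrices and satisfy E1. Put $r=\lfloor m/16\rfloor$ and $s=\lfloor n/16\rfloor$. From disjoint portions of the data, form:

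- $r$ pilot vectors from the $x$ sample;
- sample second-moment matrices $S_1,S_2,S_3$, each from $r$ of the $x$'s;
- $r$ calibration pairs $(x_i',x_i'')$ from the $x$ sample;
- matrices $D_1,D_2$, each the second-moment matrix of $s$ of the $x$'s minus that of $s$ of the $y$'s.

For symmetric $W,W'$, define
$$T(W,W')=\operatorname{tr}(WD_1W'D_2),\qquad \hat v(W)=\frac1r\sum_{i=1}^r(x_i'^\top Wx_i'')^2.$$

Let $A$ be a large power of two and let $\eta>0$ be small, both depending only on $(K,\alpha)$. Let $k_*$ be the largest power of two with $Ak_*\le\eta r$, and put $\mathcal K=\{0,1,2,4,\dots,k_*\}$. Set $U_0=I$ and $V_0=0$. For $k\in\mathcal K\setminus\{0\}$, let the rows of $L$ be the first $Ak$ pilots, and define
$$Q_i=I-S_iL^\top(LS_iL^\top)^+L,\qquad U_k=\tfrac12(Q_1^\top Q_2+Q_2^\top Q_1),\qquad V_k=L^\top(LS_3L^\top)^+L, \tag{2.2}$$
where $+$ denotes the Moore–Penrose inverse. With $0/0=0$, put
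$$Z_k=\max_{W,W'\in\{U_k,V_k\}}\frac{s\,|T(W,W')|}{\{\hat v(W)\hat v(W')\}^{1/2}},\qquad \hat w_k=(k\vee1)^{1-q/2}\,\hat v\big(U_{\lfloor k/(2A)\rfloor}\big)^{q/2}.$$

Let $C_0=C_0(K,\alpha)$ be large. For $q\ge2$, the test $\phi_q$ rejects when $Z_0>C_0$. For $1\le q<2$, it rejects when some $Z_k$ is infinite or one of the following holds:
$$|\operatorname{tr}D_1|>\frac{C_0\operatorname{tr}S_1}{\sqrt s},\qquad Z_{k_*}>C_0,\qquad \sum_{k\in\mathcal K}\hat w_kZ_k>C_0\sum_{k\in\mathcal K}\hat w_k. \tag{2.3}$$

**Remark 1.** The vector $Q_ix$ is the residual from a fitted regression of $x$ on the scores $Lx$. Using two independent fits in $U_k$ avoids squaring the fitting error, but can make $U_k$ indefinite. The weight $V_k$ compensates for this. The use of pilots comes from randomized low-rank approximation (Halko et al., 2011) and parallels the flattening step of Diakonikolas and Kane (2016). Separate fitting samples were used by Newey and Robins (2018).

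### 2.1 Finite-sample properties

Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $t_j=0$ for $j>p$, and put $\nu_k=\sum_{j>k}t_j^2$. The first theorem removes $k$ eigenvalues from the noise at the cost of $2Ak$ singular values of the signal.

**Theorem 1.** *Under E1–E2 and $n\ge C$, for each $k\in\mathcal K$ the following holds with probability at least $1-\alpha/10$: either $Z_k=\infty$, or*
$$\tau_k:=\sum_{j>2Ak}\sigma_j(\Delta)^2\le C(1+Z_k)\frac{\nu_k}{n}. \tag{2.4}$$

When $\nu_k>0$, define $a_k>0$ and an effective dimension $R_k$ by
$$R_k=\sum_{j>k}\min(1,t_j/a_k),\qquad R_ka_k^2=\nu_k/n. \tag{2.5}$$
The solution is unique, because $a\sum_{j>k}\min(a,t_j)$ increases continuously from $0$ to $\infty$. When $\nu_k=0$, put $R_k=a_k=0$. The detection radius is
$$\rho_q(k)=\begin{cases}n^{-1/2}\big(\|\Sigma\|_q+R_k^{1/q-1/2}\nu_k^{1/2}\big),&1\le q<2,\\[2pt] n^{-1/2}\|\Sigma\|_2,&2\le q\le\infty.\end{cases} \tag{2.6}$$

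**Theorem 2.** *Let $1\le q\le\infty$. Under E1–E2 and $n\ge C$, the test $\phi_q$ has size at most $\alpha$. Its power is at least $1-\alpha$ whenever*
$$\|\Delta\|_q\ge C\rho_q(k)\quad\text{for some integer }0\le k\le cm.$$

The test does not use the spectrum. The next theorem shows that knowing the spectrum would not improve the rate.

**Theorem 3.** *Let $1\le q\le\infty$ and $m\ge n\ge1$, and fix any nonzero spectrum $t_1\ge\dots\ge t_p\ge0$. Consider the pairs of populations that satisfy E1 and for which $\Sigma_1$ has exactly this spectrum. Every test of size at most $\alpha$ on this class has power at most $2\alpha$ at some pair in the class with*
$$\|\Delta\|_q\ge c\rho_q(20m).$$
*If $q\ge2$, or if $\rho_q(20m)>4\|\Sigma\|_q/\sqrt n$, the same holds for the subclass of Gaussian pairs.*

Theorem 2 attains the radius of Theorem 3, up to a constant, once $m$ is multiplied by a constant. In this sense (2.6), with $k$ of order $m$, is the minimax rate at every spectrum. We work out three cases.

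**Case I: no information on the spectrum.**

**Corollary 1.** *Let $0<\varepsilon\le c$, and put*
$$n_*=\begin{cases}\varepsilon^{-2}(1+p/m)^{2/q-1},&1\le q\le2,\\ \varepsilon^{-2}p^{1-2/q},&2\le q\le\infty.\end{cases}$$
*Under E1–E2, a test of size at most $\alpha$ with power at least $1-\alpha$ against all pairs with $\|\Delta\|_q\ge\varepsilon\|\Sigma_1\|_q$ exists if $n\ge Cn_*$. No such test exists if $n<cn_*$, even for Gaussian populations.*

For $m=n$ and $q\le2$, the required sample size is therefore of order $\varepsilon^{-2}+p^{1-q/2}\varepsilon^{-q}$. With equal sample sizes, the Frobenius norm is the only Schatten norm for which the worst case is free of dimension. If $\Sigma_1$ is known, one can simulate a first sample with $m\ge p$. Then $n\asymp\varepsilon^{-2}$ suffices for all $q\le2$.

**Case II: many strong factors.**

**Corollary 2.** *Assume E1–E2, $1\le q\le2$, $\varepsilon\le1$, and $t_{k+1}\le2t_p$ for some $k\le cm$ with $k<p$. If $n\ge C\varepsilon^{-2}$, then $\phi_q$ has power at least $1-\alpha$ against $\|\Delta\|_q\ge\varepsilon\|\Sigma\|_q$, whatever the values of $p$ and $t_1,\dots,t_k$.*

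For example, take $p$ odd and $\Sigma=\operatorname{diag}(1,1/p,\dots,1/p)$. Obtain $\Sigma_2$ by multiplying half of the small variances by $1+\varepsilon$ and the other half by $1-\varepsilon$. The unweighted Frobenius and random integration statistics have mean of order $\varepsilon^2/p$ and null standard deviation of order $1/n$ for Gaussian data. Their signal exceeds their noise only when $n\gtrsim p/\varepsilon^2$. The test $\phi_1$ needs $n\gtrsim1/\varepsilon^2$.

**Case III: polynomial decay.**

**Corollary 3.** *Let $t_j=j^{-b}$ with $b>1$. Suppose $1\le q<2$, $n\ge C$, $k\asymp m$ and $p\ge Cmn^{1/(2b-1)}$. With constants also depending on $b$,*
$$\rho_q(k)\asymp n^{-1/2}+\big(mn^{1/(2b-1)}\big)^{1/q-b}.$$

In trace norm with $m=n$, the rate is $n^{-1/2}+n^{-2b(b-1)/(2b-1)}$. It is parametric exactly when $b\ge(3+\sqrt5)/4$.

## 3. Discussion

The value of choosing a weight depends on how the difference is measured. For $q\ge2$, the identity weight is rate-optimal at every spectrum. For $q<2$, which gives more importance to many small disturbances, the learned weights attain the optimal rate. The smaller sample sets the noise level, and the larger sample sets the number of eigenvalues that can be removed.

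The results concern rates. Our thresholds come from moment inequalities and will be conservative, and we report no numerical study. The test depends on $q$, and the constant in our upper bound grows as $q\uparrow2$. Finally, for $q<2$, our lower bound for the term $\|\Sigma\|_q/\sqrt n$ uses a scale mixture. We do not claim that this term is sharp at every spectrum within the Gaussian subclass.

## Supplementary Materials

### A.1 Preliminaries

Let $z$ be centered, have covariance $\Gamma$ and satisfy E1. Diagonalization and the Cauchy–Schwarz inequality give
$$E(z^\top Mz)(z^\top M'z)\le K\operatorname{tr}(M\Gamma)\operatorname{tr}(M'\Gamma)\qquad(M,M'\succeq0). \tag{A.1}$$
For $M,M'\succeq0$, define the seminorm $[W]_{M,M'}=\{\operatorname{tr}(WMW^\top M')\}^{1/2}$. Put $v(W)=[W]^2_{\Sigma,\Sigma}$. For symmetric $M$, write $|M|=(M^2)^{1/2}$.

**Lemma 1.** *Let $W,W'$ be fixed symmetric matrices.*

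*(a) $E\hat v(W)=v(W)$ and $P\{\hat v(W)<v(W)/2\}\le4K^2/r$.*

*(b) $ET(W,W')=\operatorname{tr}(W\Delta W'\Delta)$. Under $H_0$, $ET(W,W')^2\le4K^2v(W)v(W')/s^2$.*

*(c) Suppose $W=J^\top\tilde WJ$ with $\tilde W$ symmetric. Put $\Gamma_i=J\Sigma_iJ^\top$ and $\tilde\Delta=J\Delta J^\top$. Then*
$$\operatorname{Var}T(W,W)\le\frac{4K}{s}\max_i[\tilde W]^4_{|\tilde\Delta|,\Gamma_i}+\frac{4K^2}{s^2}\max_{i,j}[\tilde W]^4_{\Gamma_i,\Gamma_j}.$$

*Proof.* For independent $z,z'$ with covariances $\Gamma,\Gamma'$, two applications of (A.1) give $E(z^\top Wz')^4\le K^2[W]^4_{\Gamma,\Gamma'}$. Chebyshev's inequality gives (a).

Write $D_i=\Delta+E_i$. The centered statistic is the sum of two linear terms and $\operatorname{tr}(WE_1W'E_2)$, and these three terms are uncorrelated. The last is $s^{-2}$ times a sum of $4s^2$ uncorrelated, doubly centered variables of the form $(z^\top Wz')(z^\top W'z')$. This proves (b) and gives the second term in (c). For the linear terms, apply (A.1) to $|z^\top W\Delta Wz|\le(Jz)^\top\tilde W|\tilde\Delta|\tilde W(Jz)$. ∎

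The next lemma uses the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 2.** *There is $c_0=c_0(K)>0$ with the following property. Let $S$ be the second-moment matrix of $\ell$ independent copies of $z$. Suppose $\mu>0$ and $\operatorname{tr}\{\Gamma(\Gamma+\mu I)^{-1}\}\le c_0\ell$, or $\mu=0$ and $\operatorname{rank}\Gamma\le c_0\ell$. Then*
$$P(\Gamma\preceq c_0^{-1}S+\mu I)\ge1-e^{-c_0\ell}.$$

*Proof.* Let $\mathcal U=\{u:u^\top\Gamma u=1,\ \mu|u|^2\le1\}$ and $\psi(x)=\min(|x|,1)$. By the Paley–Zygmund inequality, $E\psi(u^\top z)\ge3c'$ on $\mathcal U$, where $c'=3/(32K)$. On $\mathcal U$ we also have $u^\top(\Gamma+\mu I)u\le2$. Symmetrization and contraction therefore give
$$E\sup_{u\in\mathcal U}\Big\{E\psi(u^\top z)-\ell^{-1}\sum_i\psi(u^\top z_i)\Big\}\le2\sqrt{2c_0}\le c'$$
for small $c_0$. By the bounded differences inequality, the empirical mean is at least $c'$ throughout $\mathcal U$ with probability at least $1-e^{-2c'^2\ell}$. On that event, $u^\top Su\ge c'^2$ on $\mathcal U$. Every other $u$ with $u^\top\Gamma u=1$ has $\mu|u|^2>1$. ∎

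### A.2 Proof of Theorem 1

It suffices to prove (2.4) with an arbitrary fixed $\nu>\nu_k$ in place of $\nu_k$, and then let $\nu\downarrow\nu_k$. Suppose first that $k\ge1$, and put $\lambda=(\nu/k)^{1/2}$. In Steps 1–3, $c$ and $C$ depend only on $K$.

**Step 1: the population residual.** The vectors $\Sigma^{1/2}x$ have covariance $\Sigma^2$, and
$$\operatorname{tr}\{\Sigma^2(\Sigma^2+\lambda^2I)^{-1}\}\le k+\nu_k/\lambda^2\le2k.$$
Let $P$ be the orthogonal projection onto the span of these vectors for the first $Ak$ pilots. If $A\ge2/c_0$, Lemma 2 gives
$$(I-P)\Sigma^2(I-P)\preceq\lambda^2I \tag{A.2}$$
with probability at least $1-e^{-c_0Ak}$. Condition on pilots for which (A.2) holds.

The pilots lie in the range of $\Sigma$. We may therefore replace the rows of $L$ by a basis of their span such that $L\Sigma L^\top=I_\ell$, where $\ell\le Ak\le\eta r$. This leaves (2.2) unchanged whenever the new matrices $LS_iL^\top$ are invertible. Put
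$$Q_0=I-\Sigma L^\top L,\qquad h=Lx,\qquad e=Q_0x.$$
Then $Ehh^\top=I$ and $Eeh^\top=0$, and $e$ has covariance $\Sigma_e=\Sigma^{1/2}(I-P)\Sigma^{1/2}$. By (A.2) and $\Sigma_e\preceq\Sigma$,
$$\|\Sigma_e\|_\infty\le\lambda,\qquad\|\Sigma_e\|_2^2\le k\lambda^2+\nu_k\le2\nu. \tag{A.3}$$

Define $J:\mathbb R^p\to\mathbb R^{p+\ell}$ by $Jx=(Q_0x,\sqrt\lambda Lx)$, and use the notation of Lemma 1(c). Then $\Gamma_1=\Sigma_e\oplus\lambda I_\ell$. The block $Q_0\Delta Q_0^\top$ of $\tilde\Delta$ differs from $\Delta$ by a matrix of rank at most $2\ell$. By (A.3) and the Eckart–Young theorem,
$$\|\Gamma_1\|_2^2\le(A+2)\nu,\qquad\|\tilde\Delta\|_2^2\ge\tau_k. \tag{A.4}$$

**Step 2: the regression error.** For one fitting sample, put $G=\sum_{i\le r}h_ih_i^\top$ and $\hat B=(\sum_ie_ih_i^\top)G^{-1}$. A subscript $(i)$ means that observation $i$ is omitted. For small $\eta$, Lemma 2 gives
$$P(G_{(i)}\succeq c_1rI)\ge1-e^{-cr},\qquad c_1=c_0/2.$$
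Let $N=\lambda^{-1/2}\hat B$ when $G\succeq c_1rI$, and $N=0$ otherwise.

Since $Ehe^\top=0$, inequality (A.1) gives
$$\lambda E|N^\top u|^2\le Cr^{-2}E\Big|\sum_ih_ie_i^\top u\Big|^2\le C\eta\,u^\top\Sigma_eu. \tag{A.5}$$
Together with (A.3), this implies $\|EN\|_\infty^2\le C\eta$. We next show that
$$\lambda\operatorname{Var}(u^\top Nw)\le Cr^{-1}(u^\top\Sigma_eu)|w|^2. \tag{A.6}$$

Let $\zeta=\sqrt\lambda\,u^\top Nw$ and $\zeta_i=u^\top\hat B_{(i)}w\,\mathbf 1\{G_{(i)}\succeq c_1rI\}$. On the event in this indicator,
$$\zeta-\zeta_i=\frac{u^\top(e_i-\hat B_{(i)}h_i)\;h_i^\top G_{(i)}^{-1}w}{1+h_i^\top G_{(i)}^{-1}h_i}.$$
Given the other observations, the numerator is a product of two linear forms in $x_i$. By (A.1), its conditional second moment is at most
$$Cr^{-2}\big(u^\top\Sigma_eu+|\hat B_{(i)}^\top u|^2\big)|w|^2.$$
By the argument for (A.5), this event contributes at most $Cr^{-2}(u^\top\Sigma_eu)|w|^2$ to $E(\zeta-\zeta_i)^2$.

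On the complementary event, $\zeta_i=0$ and $\zeta^2\le Cr^{-1}\sum_j(u^\top e_j)^2|w|^2$. By E1 and the Cauchy–Schwarz inequality, the contribution is at most $Ce^{-cr}(u^\top\Sigma_eu)|w|^2$. The Efron–Stein inequality $\operatorname{Var}\zeta\le\sum_iE(\zeta-\zeta_i)^2$ now gives (A.6).

Let $M\succeq0$ be $\ell\times\ell$ and $M'\succeq0$ be $p\times p$. Sum (A.6) over their eigenvectors and use (A.3) to obtain
$$E\operatorname{tr}(NMN^\top M')\le\|EN\|_\infty^2\|M\|_2\|M'\|_2+\frac{C\operatorname{tr}M\,\operatorname{tr}(\Sigma_eM')}{r\lambda}\le C\eta\|M\|_2\|M'\|_2. \tag{A.7}$$
In particular, $\|E(NMN^\top)\|_2\le C\eta\|M\|_2$. Let $N_1,N_2$ be the independent copies associated with $S_1,S_2$. For $\ell\times\ell$ matrices $M,M'\succeq0$,
$$E[N_1^\top N_2]^2_{M,M'}=\operatorname{tr}\{E(N_2MN_2^\top)\,E(N_1M'N_1^\top)\}\le C\eta^2\|M\|_2\|M'\|_2. \tag{A.8}$$

**Step 3: positivity of the signal.** Let $\mathcal E_k$ be the event that (A.2) holds and $LS_iL^\top\succeq c_1I$ for $i=1,2,3$. On this event, $Q_i=(I,\,-N_i)J$ for $i=1,2$. Hence
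$$W:=U_k+\lambda V_k=J^\top(H+F)J,\qquad U_k=J^\top\{(I_p\oplus0)+F\}J,$$
where $H=I_p\oplus(LS_3L^\top)^{-1}$ and $F$ is the symmetric part of
$$\begin{pmatrix}0&-N_2\\-N_1^\top&N_1^\top N_2\end{pmatrix}.$$
For fixed $M,M'\succeq0$, (A.7) and (A.8) give the first of the bounds
$$E[F]^2_{M,M'}\le C\eta\|M\|_2\|M'\|_2,\qquad[H]^2_{M,M'}\le C\|M\|_2\|M'\|_2\ \text{ on }\mathcal E_k. \tag{A.9}$$
The second follows from $\|H\|_\infty\le C$, and also holds for each diagonal block of $H$. Averaging over the pilots, we record for later use that
$$P(\mathcal E_k^c)\le e^{-c_0Ak}+3e^{-cr},\qquad E\{v(U_k)\mathbf 1_{\mathcal E_k}\}\le CA\nu. \tag{A.10}$$

On $\mathcal E_k$, the Cauchy–Schwarz inequality gives
$$\|\tilde\Delta\|_2^4\le\operatorname{tr}(H\tilde\Delta H\tilde\Delta)\operatorname{tr}(H^{-1}\tilde\Delta H^{-1}\tilde\Delta).$$
Read $H^{-1}$ as $I_p\oplus LS_3L^\top$, which is defined everywhere. If $\tilde\Delta_{22}$ is the lower $\ell\times\ell$ block of $\tilde\Delta$, then
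$$E\operatorname{tr}(H^{-1}\tilde\Delta H^{-1}\tilde\Delta)\le\|\tilde\Delta\|_2^2+r^{-1}E(h^\top\tilde\Delta_{22}h)^2\le(1+K\eta)\|\tilde\Delta\|_2^2.$$
Put $\beta=\alpha/200$ and take $K\eta\le1$. By Markov's inequality, $\operatorname{tr}(H\tilde\Delta H\tilde\Delta)\ge(\beta/2)\|\tilde\Delta\|_2^2$ on $\mathcal E_k$, outside an event of probability $\beta$.

Outside a further event of probability $9\beta$,
$$[F]^2_{M,M'}\le(C\eta/\beta)\|M\|_2\|M'\|_2\quad\text{for all }M,M'\in\{\Gamma_1,\Gamma_2,|\tilde\Delta|\}.$$
For symmetric $F,F'$, we have $|\operatorname{tr}(F\tilde\Delta F'\tilde\Delta)|\le[F]_{|\tilde\Delta|,|\tilde\Delta|}[F']_{|\tilde\Delta|,|\tilde\Delta|}$. We can therefore choose $\eta=\eta(K,\beta)$ so small that, on the remaining event,
$$\operatorname{tr}(W\Delta W\Delta)\ge(\beta/4)\|\tilde\Delta\|_2^2,\qquad[H+F]^2_{M,M'}\le C\|M\|_2\|M'\|_2 \tag{A.11}$$
for these $M,M'$. Choose $A$, and then the lower bound on $n$, so that $\sum_{k\in\mathcal K,\,k\ge1}P(\mathcal E_k^c)\le2\beta$.

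**Step 4: conclusion.** Condition on the weights, and put $\gamma=\|\Gamma_1\|_2+\|\tilde\Delta\|_2$, so that $\|\Gamma_2\|_2\le\gamma$. By Lemma 1 and (A.11), with conditional probability at least $1-\beta$,
$$T(W,W)\ge(\beta/4)\|\tilde\Delta\|_2^2-C\big(\gamma\|\tilde\Delta\|_2/\sqrt s+\gamma^2/s\big).$$
For $s\ge C$, this and (A.4) imply $\tau_k\le C\{|T(W,W)|+\nu/n\}$.

If $Z_k<\infty$, bilinearity gives
$$|T(W,W)|\le s^{-1}Z_k\{\hat v(U_k)^{1/2}+\lambda\hat v(V_k)^{1/2}\}^2.$$
On the event under consideration, $v(U_k)$ and $\lambda^2v(V_k)$ are at most $C\nu$. By Markov's inequality, the same holds for their estimates outside an event of probability $2\beta$. This proves (2.4), with total exceptional probability below $20\beta=\alpha/10$.

For $k=0$, apply Step 4 with $J=W=I$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal C$ be the event that $\operatorname{tr}S_1/\operatorname{tr}\Sigma\in[1/2,2]$ and that $\hat v(W)\ge v(W)/2$ for all the weights $U_k,V_k$. By (A.1) and Lemma 1(a), $P(\mathcal C^c)\le C(\log r)/r$. This is at most $\alpha/10$ for $n\ge C$.

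**Size.** Condition on everything except $D_1,D_2$. Under $H_0$ and on $\mathcal C$, Lemma 1(b) shows that each $Z_k$ is almost surely finite and has conditional mean at most $16K$. In general,
$$\operatorname{Var}(\operatorname{tr}D_1)\le K\{(\operatorname{tr}\Sigma_1)^2+(\operatorname{tr}\Sigma_2)^2\}/s. \tag{A.12}$$
Markov's inequality now gives size at most $\alpha$ for large $C_0$.

**Power for $q\ge2$.** Apply Theorem 1 with $k=0$, and use $\|\Delta\|_q\le\|\Delta\|_2$.

**Power for $q<2$.** For $k\ge1$ a power of two, $\nu_k\le\sum_{l\ge k}lt_l^2$, where $l$ runs over powers of two. Raising this to the power $q/2$ and summing a geometric series gives the classical Stechkin inequality
$$\sum_{k\in\mathcal K}(k\vee1)^{1-q/2}\nu_k^{q/2}\le\nu_0^{q/2}+C\sum_llt_l^q\le C\|\Sigma\|_q^q. \tag{A.13}$$

Put $b_k=(k\vee1)^{1-q/2}\tau_k^{q/2}$. For a large constant $C_1$, consider the deterministic conditions
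$$\text{(i) }|\operatorname{tr}\Delta|\le\frac{C_1\operatorname{tr}\Sigma}{\sqrt n},\qquad\text{(ii) }\tau_{k_*}\le\frac{C_1\nu_{k_*}}n,\qquad\text{(iii) }\sum_{k\in\mathcal K}b_k\le\frac{C_1\|\Sigma\|_q^q}{n^{q/2}}.$$
We first show that the power is at least $1-\alpha$ if any of them fails. For (i), use (A.12) and $\operatorname{tr}\Sigma_2\le\operatorname{tr}\Sigma+|\operatorname{tr}\Delta|$. For (ii), use Theorem 1.

Suppose (iii) fails, and write $k'=\lfloor k/(2A)\rfloor$. The matrix $U_{k'}-I$ has the form $L^\top M+M^\top L$, so its rank is at most $2Ak'\le k$. The Eckart–Young theorem gives $v(U_{k'})\ge\nu_k$. Thus, on $\mathcal C$,
$$(k\vee1)^{1-q/2}\nu_k^{q/2}\le2\hat w_k\qquad(k\in\mathcal K).$$
Next apply (A.10) at each level $k'\ge1$, with $\nu$ sufficiently close to $\nu_{k'}$, and note that $v(U_0)=\nu_0$. By (A.13) and Markov's inequality, $\sum_k\hat w_k\le C\|\Sigma\|_q^q$ with probability at least $1-\alpha/10$.

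The conclusion of Theorem 1 fails at each level with probability at most $\alpha/10$. By Markov's inequality, the levels at which it holds carry at least half of $\sum_kb_k$ with probability at least $1-\alpha/5$. If all these events occur and the test accepts, then
$$\tfrac12\sum_kb_k\le Cn^{-q/2}\sum_k\hat w_k(1+Z_k)\le C(1+C_0)n^{-q/2}\|\Sigma\|_q^q.$$
For large $C_1$, this contradicts the failure of (iii).

It remains to show that (i)–(iii) imply $\|\Delta\|_q\le C\rho_q(k)$ for every integer $0\le k\le k_*$. This suffices because $k_*\ge cm$. Write $R=R_k$, $a=a_k$ and $j_*=2Ak_*$. Hölder's inequality on dyadic blocks and (iii) give
$$\Big\{\sum_{j\le j_*}\sigma_j(\Delta)^q\Big\}^{1/q}\le C\|\Sigma\|_q/\sqrt n. \tag{A.14}$$

Let $\delta_1\ge\delta_2\ge\cdots$ be the positive eigenvalues of $\Delta$. Since $\Delta\preceq\Sigma$, we have $\delta_j\le\min\{t_j,\sigma_j(\Delta)\}$. If $\nu_k>0$, every $x\in[0,t_j]$ satisfies $x\le\min(t_j,a)+x^2/a$. Apply this with $x=\delta_j$ and with $x=t_j/\sqrt n$. By (ii) and (2.5),
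$$\sum_{j>j_*}\delta_j\le CRa,\qquad n^{-1/2}\sum_{j>k}t_j\le2Ra.$$
Both bounds are trivial if $\nu_k=0$. Now $\|\Delta\|_1=2\sum_j\delta_j-\operatorname{tr}\Delta$. Condition (i), (A.14) and Hölder's inequality therefore yield
$$\|\Delta\|_1\le C\big(k_*^{1-1/q}\|\Sigma\|_q/\sqrt n+Ra\big).$$

For every integer $l\ge1$,
$$\nu_l\le t_{l+1}^{2-q}\|\Sigma\|_q^q\le l^{1-2/q}\|\Sigma\|_q^2. \tag{A.15}$$
Hence (ii) gives $\tau_{k_*}\le C\min\{k_*^{1-2/q}\|\Sigma\|_q^2/n,\ Ra^2\}$. Interpolating between $\ell_1$ and $\ell_2$,
$$\Big\{\sum_{j>j_*}\sigma_j(\Delta)^q\Big\}^{1/q}\le\|\Delta\|_1^{2/q-1}\tau_{k_*}^{1-1/q}\le C\big(\|\Sigma\|_q/\sqrt n+R^{1/q}a\big),$$
because the powers of $k_*$ cancel. Since $R^{1/q}a=R^{1/q-1/2}(\nu_k/n)^{1/2}$, this and (A.14) complete the proof. ∎

### A.4 Proof of Theorem 3

Take $\Sigma=\operatorname{diag}(t_1,\dots,t_p)$. Steps 1 and 2 are standard two-point and second-moment arguments. The remaining steps hide a perturbation in the noise of other coordinates, in the spirit of the heavy and light elements of Chan et al. (2014).

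**Step 1: the term $\|\Sigma\|_q/\sqrt n$.** Let $P_\pi$ equal $\mathcal N(0,5\Sigma/4)$ with probability $\pi$, and the point mass at zero otherwise. Its kurtosis is $3/\pi$, so E1 holds for $\pi\ge4/5$. Draw the first sample from $P_{4/5}$, and the second from either $P_{4/5}$ or $P_{4/5+c/\sqrt n}$. For small $c$, the Bernoulli indicators, and hence the data, are within total variation distance $\alpha$. Under the alternative, $\|\Delta\|_q=(5c/4)\|\Sigma\|_q/\sqrt n$.

**Step 2: the case $q\ge2$.** Let $\omega_j=\pm(\delta t_j/\nu_0)^{1/2}$ with independent uniform signs. Take $\mathbf X_i\sim\mathcal N(0,\Sigma)$ and $\mathbf Y_i=\Sigma^{1/2}(\xi_i+g_i\omega)$, where $\xi_i\sim\mathcal N(0,I_p)$ and $g\sim\mathcal N(0,I_n)$. Given $\omega$, the populations are Gaussian, and $\Delta$ has rank one and norm $\delta$.

Let $\beta>0$ be small. Conditioning $g$ on $|g|^2\le n/\beta$ changes the mixture by at most $\beta$ in total variation. With primes denoting independent copies, the conditioned mixture satisfies
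$$1+\chi^2\le E\,e^{\langle g,g'\rangle\langle\omega,\omega'\rangle}\le E\,e^{\delta^2\langle g,g'\rangle^2/(2\nu_0)}\le\frac1{1-\beta}\Big(1-\frac{n\delta^2}{\beta\nu_0}\Big)^{-1/2}.$$
Take $\delta=\beta(\nu_0/n)^{1/2}$. For small $\beta$, the total variation distance from the null is at most $\alpha$. This proves the theorem for $q\ge2$.

**Step 3: the alternatives for $q<2$.** Put $d=10m$ and $k=2d$, and write $\nu=\nu_k$, $R=R_k$, $a=a_k$. If $\rho_q(k)\le4\|\Sigma\|_q/\sqrt n$, Step 1 suffices. Otherwise $\nu>0$ and $R^{1/q}a\ge\rho_q(k)/2$, and (A.15) forces $R\ge18d$. We treat this case with Gaussian populations.

Divide the indices into consecutive blocks of length $d$, and put $u_i=t_{id}$. The blocks with $i\equiv1\pmod3$ and $u_i>0$ form the first *mask*. Those with $i\equiv2\pmod3$ and $u_i>0$ form the second. By monotonicity,
$$d\sum_{i\equiv1}u_i^2\ \ge\ d\sum_{i\equiv2}u_i^2\ \ge\ \nu/3. \tag{A.16}$$

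Put $\delta_j=\min(t_j,a)$. The sum of $\delta_j$ over the blocks with $i\equiv0\pmod3$ lies between $Ra/3$ and $Ra$. From the indices with $t_j>0$ in these blocks, greedily form disjoint groups $\mathcal G$ such that
$$2da\le\sum_{j\in\mathcal G}\delta_j\le3da.$$
Their number $g$ satisfies $R/(18d)\le g\le R/(2d)$.

For each index in a group, draw an independent $\omega_j\sim\mathcal N(0,I_d)$. Let $\Phi$ be block diagonal over the groups and zero elsewhere, with
$$\Phi_{jl}=\sqrt{\delta_j\delta_l}\,\big(\omega_j^\top\omega_l/d-\mathbf 1\{j=l\}\big)\qquad(j,l\in\mathcal G).$$
The alternatives are $\Sigma_1=\Sigma$ and $\Sigma_2=\Sigma+\theta\Phi$, with $0\le\theta\le1/2$. These matrices are positive semidefinite because $\delta_j\le t_j$.

Write $\Phi=\hat T-T$, where $T=\operatorname{diag}(\delta_j)$ on the groups. The matrix $\hat T$ is positive semidefinite with rank at most $gd$. Its trace has mean $\operatorname{tr}T\ge2gda$ and variance at most $2a\operatorname{tr}T/d$. By Chebyshev's inequality, $\operatorname{tr}\hat T\ge3gda/2$ with probability at least $1-16/(gd^2)\ge0.84$. On that event, the projection $\Pi$ onto the range of $\hat T$ satisfies $\operatorname{tr}(\Pi\Phi)\ge gda/2$. Hölder's inequality gives
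$$P\big\{\|\Phi\|_q\ge(gd)^{1/q}a/2\big\}\ge0.84. \tag{A.17}$$

Rotate both populations by the same uniformly distributed orthogonal matrix. This preserves the spectrum of $\Sigma_1$ and the norm of $\Delta$. Let $\mathbf Z$ be the $\bar n\times p$ data matrix before rotation, where $\bar n=m+n$. The conditional law of the rotated data given $G=\mathbf Z\mathbf Z^\top$ does not depend on $\theta$. We shall prove that
$$\Big|\frac{d}{d\theta}E_\theta f(G)\Big|\le C\qquad(0\le\theta\le1/2) \tag{A.18}$$
for every smooth, compactly supported $f$ with $|f|\le1$, where $C$ is absolute.

Given (A.18), a small constant $\theta$ makes the total variation distance between the two mixtures at most $\alpha/2$. The average power is then at most $3\alpha/2$. By (A.17), some alternative with $\|\Delta\|_q\ge cR^{1/q}a$ has power at most $1.5\alpha/0.84<2\alpha$, as required.

**Step 4: smoothing by a mask.** A mask block contributes $\Xi T_i\Xi^\top$ to $G$, where $\Xi$ is an $\bar n\times d$ standard Gaussian matrix and $T_i\succeq u_iI$. Put $\Theta=(\Xi\Xi^\top)^{-1}$. Proposition 10.4 of Halko et al. (2011) gives
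$$P\Big\{\|\Theta\|_\infty^{1/2}\ge\frac{\mathrm e\sqrt d\,x}{d-\bar n+1}\Big\}\le x^{-(d-\bar n)}\qquad(x\ge1).$$
Since $d\ge5\bar n\ge10$, it follows that $E\|\Theta\|_\infty^2\le C/d^2$.

For symmetric $M$, consider the vector field $\mathcal V(\Xi)=\frac12M\Theta\Xi T_i^{-1}$. The derivative of $\Xi T_i\Xi^\top$ along $\mathcal V$ is exactly $M$. The derivative of $\mathcal V$ in a direction $\dot\Xi$ is
$$\tfrac12M\big\{\Theta\dot\Xi(I-\Xi^\top\Theta\Xi)-\Theta\Xi\dot\Xi^\top\Theta\Xi\big\}T_i^{-1}.$$
The map $X\mapsto M_1XM_2$ has Hilbert–Schmidt norm $\|M_1\|_2\|M_2\|_2$. Therefore
$$E\|\mathcal V\|_2^2+E\|\nabla\mathcal V\|_{\rm HS}^2\le Cu_i^{-2}\|M\|_2^2\big(E\|\Theta\|_\infty+dE\|\Theta\|_\infty^2\big)\le\frac{C\|M\|_2^2}{du_i^2}.$$
Almost every coordinate line avoids the matrices of deficient rank, so $\mathcal V$ belongs to the Gaussian Sobolev space. The second moment of its Gaussian divergence is at most the left side of the last display (Nualart, 2006, Proposition 1.3.1).

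The divergence is centered and linear in $M$. Write it as $\langle\Lambda_i,M\rangle$, with $\Lambda_i$ symmetric. Integration by parts gives $E\nabla f(G)[M]=Ef(G)\langle\Lambda_i,M\rangle$, conditionally on everything outside the block.

Within each mask, average the independent matrices $\Lambda_i$ with weights proportional to $u_i^2$. By (A.16), we obtain independent symmetric matrices $\Lambda',\Lambda''$, each a function of its own mask, such that
$$E\langle\Lambda',M\rangle^2\vee E\langle\Lambda'',M\rangle^2\le C\|M\|_2^2/\nu. \tag{A.19}$$
Conditionally on everything outside the masks,
$$E\nabla f(G)[M]=Ef(G)\langle\Lambda',M\rangle,\qquad E\nabla^2f(G)[M,M']=Ef(G)\langle\Lambda',M\rangle\langle\Lambda'',M'\rangle. \tag{A.20}$$

**Step 5: the derivative.** Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^{\bar n}$, and put $E_{ij}=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. Differentiating the Gaussian law of the last $n$ rows with respect to its covariance gives
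$$\frac d{d\theta}E_\theta f(G)=\sum_{i>m}E\Big\{\operatorname{tr}\Phi\;\nabla f(G)[\mathbf e_i\mathbf e_i^\top]+\frac12\sum_{j,l}(\mathbf Z\Phi\mathbf Z^\top)_{jl}\nabla^2f(G)[E_{ij},E_{il}]\Big\}.$$

For $j\in\mathcal G$, represent the last $n$ entries of column $j$ as
$$(t_j-\theta\delta_j)^{1/2}\xi_j+(\theta\delta_j/d)^{1/2}B_{\mathcal G}\,\omega_j,$$
where the vectors $\xi_j\in\mathbb R^n$ and the $n\times d$ matrices $B_{\mathcal G}$ are independent and standard Gaussian. In the derivative, we may replace $\Phi$ by $\bar\Phi=E\{\Phi\mid\mathbf Z,(B_{\mathcal G})\}$. Both $\bar\Phi$ and $\mathbf Z\bar\Phi\mathbf Z^\top$ are functions of variables independent of the masks.

If independent vectors $w,w'$ have second-moment matrices bounded by $\kappa I$, then $E(w^\top Mw')^2\le\kappa^2\|M\|_2^2$. Hence (A.19) and (A.20) imply
$$\Big|\frac d{d\theta}E_\theta f(G)\Big|\le C\sqrt{\frac n\nu}\,E|\operatorname{tr}\bar\Phi|+\frac{C\sqrt n}{\nu}\,E\|\mathbf Z\bar\Phi\mathbf Z^\top\|_2. \tag{A.21}$$

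**Step 6: the conditional mean is small.** Fix a group and write $B=B_{\mathcal G}$. Given $B$, the pairs consisting of $\omega_j$ and column $j$ are Gaussian and independent over $j$. The posterior means $\mu_j$ of the $\omega_j$ are therefore independent $\mathcal N(0,\Psi_j)$, and the posterior covariances are $I-\Psi_j$, where
$$\Psi_j=\frac{\theta\delta_j}dB^\top\Big\{(t_j-\theta\delta_j)I+\frac{\theta\delta_j}dBB^\top\Big\}^{-1}B\ \preceq\ \frac{\delta_j}{t_j}\,\frac{B^\top B}d.$$
It follows that
$$\bar\Phi_{jl}=d^{-1}\sqrt{\delta_j\delta_l}\,\big(\mu_j^\top\mu_l-\mathbf 1\{j=l\}\operatorname{tr}\Psi_j\big).$$
Since $E\operatorname{tr}\{(B^\top B/d)^2\}=n(n+d+1)/d\le2n$,
$$E\bar\Phi_{jl}^2\le\frac{2\delta_j\delta_l}{d^2}E\operatorname{tr}(\Psi_j\Psi_l)\le\frac{4n\,\delta_j^2\delta_l^2}{d^2\,t_jt_l}. \tag{A.22}$$
Given all the $B_{\mathcal G}$, the diagonal entries of $\bar\Phi$ are independent and centered. Summing over all grouped indices,
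$$E(\operatorname{tr}\bar\Phi)^2\le4nd^{-2}\sum_j\delta_j^2\le Ra^2=\nu/n.$$
This bounds the first term of (A.21).

For the second term, let $\mathbf Z_{\mathcal G}$ and $\bar\Phi_{\mathcal G}$ be the parts belonging to one group, and put $O=\operatorname{diag}\{(\delta_j/t_j)^{1/2}:j\in\mathcal G\}$. By (A.22),
$$E\|O^{-1}\bar\Phi_{\mathcal G}O^{-1}\|_2^2\le4nd^{-2}\Big(\sum_{j\in\mathcal G}\delta_j\Big)^2\le36na^2.$$
Given $B$, the columns of $\mathbf Z_{\mathcal G}O$ are independent centered Gaussian vectors, with covariances at most $\delta_j(1+\|B\|_\infty^2/d)I$. Enlarging these covariances can only increase the expectation of a convex function. A matrix with independent $\mathcal N(0,\delta_jI_{\bar n})$ columns has expected operator norm at most $(\sum_j\delta_j)^{1/2}+(\bar na)^{1/2}$. Gaussian concentration then gives
$$E\|\mathbf Z_{\mathcal G}O\|_\infty^4\le C\Big(\sum_{j\in\mathcal G}\delta_j+\bar na\Big)^2\le C(da)^2.$$
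By the Cauchy–Schwarz inequality, $E\|\mathbf Z_{\mathcal G}\bar\Phi_{\mathcal G}\mathbf Z_{\mathcal G}^\top\|_2\le C\sqrt n\,da^2$. Summing over the groups,
$$E\|\mathbf Z\bar\Phi\mathbf Z^\top\|_2\le C\sqrt n\,Ra^2=C\nu/\sqrt n.$$
Thus (A.21) proves (A.18). ∎

### A.5 Proofs of the corollaries

**Corollary 1.** For $q\ge2$, use Theorems 2 and 3 with $\|\Sigma\|_2\le p^{1/2-1/q}\|\Sigma\|_q$, which is an equality at $\Sigma=I$. For $q<2$, sufficiency follows from $R_k\le p$ and (A.15), with $k=\lfloor cm\rfloor$.

For necessity when $q<2$, suppose a test exists for Gaussian populations. Step 2 of A.4, applied to a matrix $\Sigma$ of rank one, gives $n\ge c\varepsilon^{-2}$. This settles the case $p\le4k$, where $k=20m$.

Otherwise, take $t_j=k^{-1/q}$ for $j\le2k$ and $t_j=p^{-1/q}$ for $2k<j\le p$. Then $1\le\|\Sigma\|_q\le3$ and $\nu_k\ge k^{1-2/q}$. If $a_k\le p^{-1/q}$, then $R_k\ge p/2$. If not, then $R_ka_k\ge p^{1-1/q}/2$, and so $R_k^{1/q}a_k\ge1/2$. In both cases,
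$$\rho_q(k)\ge c\min\{1,\ n^{-1/2}(p/m)^{1/q-1/2}\}.$$
Either $\rho_q(k)\le12/\sqrt n$, or the Gaussian part of Theorem 3 applies. Each possibility forces $\rho_q(k)\le C\varepsilon$. For small $\varepsilon$, this gives $n\ge cn_*$. ∎

**Corollary 2.** We have $R_k\le p-k$ and $\nu_k\le4(p-k)t_p^2$. Hence $\rho_q(k)\le3\|\Sigma\|_q/\sqrt n$, and Theorem 2 applies. ∎

**Corollary 3.** Here $\nu_k\asymp k^{1-2b}$. For $2k\le J\le p$ and $a=J^{-b}$, we have $\sum_{j>k}\min(1,t_j/a)\asymp J$. By monotonicity, (2.5) is solved at $J\asymp kn^{1/(2b-1)}$, which lies in this range by the assumptions on $n$ and $p$. Thus $R_k^{1/q}a_k\asymp J^{1/q-b}$. Also, $\|\Sigma\|_q\asymp1$. ∎
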